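# Beyond tournaments: tight approximation ratios for aggregating dense directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Malmi, Tatti and Gionis connected the aggregation of directed acyclic graphs (DAGs) to the feedback arc set problem, and suggested that dense inputs should be easier. We determine how much easier, when dense means having bounded independence number. For every fixed bound $\alpha$ and every $\varepsilon>0$ we give randomized quasi-polynomial algorithms with expected ratio $5/4+\varepsilon$ for feedback arc set and $10/9+\varepsilon$ for DAG aggregation, the latter with fixed penalties $0<p\le1$ and $q=0$. Both constants are tight: for every $\varepsilon>0$ there is an $\alpha$ for which the ratios $5/4-\varepsilon$ and $10/9-\varepsilon$ are **NP**-hard. If the inputs are partial orders of bounded width, $0<p\le1/2$ and $q=0$, the same method gives a randomized quasi-polynomial approximation scheme.

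**Keywords** Directed acyclic graphs · Aggregation · Feedback arc set · Independence number · Hardness of approximation

## 1 Introduction

Full rankings can be aggregated almost optimally. They compare every pair of items, so their aggregation is a feedback arc set (FAS) problem on a weighted tournament, and this problem has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007).

Preferences and information cascades seldom compare every pair. Malmi et al. (2015) therefore model them as DAGs and compare them with a generalized Kendall-tau distance $K^{(p,q)}$. They show that finding a centroid is again an instance of FAS, now on an arbitrary graph. They suggest that dense inputs may restore some of the tractability of tournaments, and they ask whether the connection can yield new complexity results for both problems. This paper addresses both questions.

### 1.1 Dense inputs

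Counting edges is not a useful notion of density here. We can append to all inputs one long ranking of new items, placed after the old ones. This makes the inputs almost complete and leaves the problem unchanged.

Density should therefore hold on every large set of items. By Turán's theorem, a class of graphs closed under induced subgraphs has quadratically many edges exactly when its *independence number* is bounded. For preferences, the bound $\alpha$ means that among any $\alpha+1$ items, each user has compared at least two. Tournaments and full rankings have $\alpha=1$, and for a partial order the independence number is the width.

We set $q=0$ throughout. A fixed $q>0$ also charges pairs that nobody has compared, so it produces a complete weighted instance whatever the density of the inputs.

### 1.2 Results

Let $n$ be the number of vertices and $M$ the number of input DAGs.

**Theorem 1**

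(a) *For fixed $\alpha$ and $\varepsilon>0$, FAS on unweighted directed graphs of independence number at most $\alpha$ has a randomized algorithm with expected ratio $5/4+\varepsilon$ and running time $n^{O(\log^2n)}$.*

(b) *For every $\varepsilon>0$ there is an $\alpha$ for which the ratio $5/4-\varepsilon$ is **NP**-hard.*

**Theorem 2** *Fix a rational $0<p\le1$, and let $q=0$.*

(a) *For fixed $\alpha$ and $\varepsilon>0$, aggregating DAGs of independence number at most $\alpha$ has a randomized algorithm with expected ratio $10/9+\varepsilon$ and running time $(nM)^{O(\log^2n)}$.*

(b) *For every $\varepsilon>0$ there are constants $\alpha$ and $M$ for which the ratio $10/9-\varepsilon$ is **NP**-hard.*

Thus, unless **NP** has randomized quasi-polynomial algorithms, $5/4$ and $10/9$ are the infima of the ratios that such algorithms can achieve for all fixed $\alpha$. Without density, the guarantee of Malmi et al. for $p=1/2$ is $2$, and FAS is hard to approximate within any constant (see Sect. 6).

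Malmi et al. deliberately allow inputs that are not transitive. For $p\le1/2$, the barrier at $10/9$ depends on this choice.

**Theorem 3** *Fix a rational $0<p\le1/2$, an integer $\alpha$ and $\varepsilon>0$, and let $q=0$. If the inputs are partial orders of width at most $\alpha$, a centroid DAG with expected ratio $1+\varepsilon$ can be found in randomized time $(nM)^{O(\log^2n)}$. The centroid need not be transitive.*

Section 2 fixes notation. Section 3 develops the algorithm for FAS, and Sect. 4 applies it to aggregation. Section 5 derives both lower bounds from one construction. Section 6 discusses earlier work, and Sect. 7 concludes.

## 2 Preliminaries and notation

All graphs have a vertex set $V$ of size $n\ge2$. A set is *independent* if it spans no edge in either direction.

The distance $K^{(p,0)}(G,H)$ between two DAGs is a sum over unordered pairs of vertices. A pair contributes $1$ if the graphs orient it in opposite ways, $p$ if exactly one graph has an edge on it, and $0$ otherwise.

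**Problem 1** (*DAG aggregation*) For DAGs $G_1,\dots,G_M$ on $V$, minimize $\sum_iK^{(p,0)}(G_i,C)$ over all DAGs $C$ on $V$.

A *weight function* is a rational map $w:V\times V\to[0,1]$ that vanishes on the diagonal. A pair $(u,v)$ is *backward* in an ordering $\pi$ if $v$ precedes $u$. We write $c_w(\pi)$ for the total weight of the backward pairs, also when $\pi$ orders only a subset of $V$.

**Problem 2** (*Weighted FAS*) Minimize $c_w(\pi)$ over the orderings of $V$. The minimum is denoted by $\mathrm{opt}(w)$.

Unweighted FAS is the case where $w$ is the adjacency matrix. We call $w$ *$(\alpha,\delta)$-dense* if every set of $\alpha+1$ vertices contains a pair with $w(u,v)\ge\delta$.

Let $e_v$ be a unit vector and $1_W$ the indicator vector of $W$. For $a,b\in\mathbb R^V$, the usual inner product is $a\cdot b$, and

$$\langle a,b\rangle_w=\sum_{u,v}w(u,v)\,a(v)\,b(u)$$

is the cost of placing $a$ before $b$. We omit the subscript when it is $w$. Constants hidden in running times depend on the fixed parameters.

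## 3 Approximating dense feedback arc set

The algorithm recursively cuts the ordering into parts, assigns vertices to parts fractionally, and rounds the parts independently. The following example shows what independence costs.

*Example 1* A vertex has two possible locations. If either is available, it costs $1$, and otherwise it costs $2$. A fractional solution makes each location available with probability $1/2$ and pays $1$. After independent rounding, neither is available with probability $1/4$, so the expected cost is $5/4$.

We will show that nothing worse can happen on dense instances.

### 3.1 The general guarantee

For later use, we allow the output to be measured by a second weight function.

**Definition 1** Let $\tilde w\le w$ be weight functions. The pair $(w,\tilde w)$ is *$(\gamma,\kappa)$-tame* if all vectors $a,b\ge0$ with $a+b\le1$ satisfy

$$\sum_va(v)b(v)\min\{\langle e_v,b\rangle_{\tilde w},\langle a,e_v\rangle_{\tilde w}\}\le\gamma\langle a,b\rangle_w+\kappa\,(a\cdot b)^2.\tag{1}$$

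**Proposition 1** *Fix $\alpha$ and positive $\delta,\gamma,\kappa,\varepsilon$. Let $w$ be $(\alpha,\delta)$-dense, let $(w,\tilde w)$ be $(\gamma,\kappa)$-tame, and let $0<\tau\le1$. We can sample an ordering $\pi$ of $V$ with*

$$\mathbb E\,c_{\tilde w}(\pi)\le(1+\gamma+\varepsilon)\,\mathrm{opt}(w)+\tau$$

*in time $(n/\tau)^{O(\log^2n)}$ times a polynomial in the input length.*

**Lemma 1** *For every $w$, the pair $(w,w)$ is $(1/4,4)$-tame.*

*Proof* Put $H(v)=a(v)b(v)/(a(v)+b(v))$, with $0/0=0$. Then $H(v)\le\min\{a(v),b(v),1/4\}$. A minimum is at most a weighted average, so the left side of (1) is at most

$$\sum_vH(v)\bigl(a(v)\langle e_v,b\rangle+b(v)\langle a,e_v\rangle\bigr)=\sum_{u,v}w(u,v)a(v)b(u)\bigl(H(u)+H(v)\bigr).$$

From $(\frac14-H(u))(\frac14-H(v))\ge0$ we get $H(u)+H(v)\le\frac14+4H(u)H(v)$. Since $w\le1$, the sum is at most

$$\tfrac14\langle a,b\rangle+4\,(a\cdot H)(b\cdot H)\le\tfrac14\langle a,b\rangle+4\,(a\cdot b)^2.\qquad\square$$

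*Proof of Theorem 1(a)* An acyclic graph is solved exactly. Otherwise $\mathrm{opt}(w)\ge1$, and we apply Proposition 1 and Lemma 1 with $\delta=1$, $\tau=\varepsilon/2$ and accuracy $\varepsilon/2$. □

The rest of this section proves Proposition 1.

### 3.2 A hierarchy of guessable intervals

Fix an optimal ordering $\pi^*$ for $w$. Let $r(v)$ be $\tau/n$ plus the weight of the backward pairs that contain $v$. Then $\sum_vr(v)=2\,\mathrm{opt}(w)+\tau$.

Call $(u,v)$ a *strong edge* if $w(u,v)\ge\delta$. Let $N^+[X]$ consist of $X$ and its out-neighbors along strong edges, and define $N^-[X]$ similarly with in-neighbors. Let $\mathcal W$ be the family of all singletons and all sets $N^+[X]\cap N^-[Y]$ with $|X|,|Y|\le\alpha$. This family has polynomial size and does not depend on $\pi^*$. Put $\beta=1+2\alpha/\delta$.

**Lemma 2** *Let $D>0$, and let $J$ be an interval of $\pi^*$ in which at most $D$ vertices have $r(v)>D$. Then $|J\triangle W|\le\beta D$ for some $W\in\mathcal W$.*

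*Proof* Call $v\in J$ *light* if $r(v)\le D$. Scan the light vertices from left to right, and add a vertex to $X$ if no strong edge, in either direction, joins it to a vertex already in $X$. Density gives $|X|\le\alpha$. Build $Y$ in the same way from right to left, and put $W=N^+[X]\cap N^-[Y]$.

Call a vertex *exceptional* if a backward strong edge joins it to $X\cup Y$. There are at most $2\alpha D/\delta$ such vertices.

A light vertex that is not exceptional belongs to $X$ or receives a forward strong edge from $X$. Symmetrically, it lies in $N^-[Y]$, and hence in $W$. A vertex of $W$ that precedes $J$ receives a backward strong edge from $X$, and one that follows $J$ sends a backward strong edge to $Y$. So every vertex of $J\triangle W$ is exceptional or is one of the at most $D$ vertices of $J$ that are not light. □

Let $t\ge1$ be an integer constant, to be chosen later, and put $k=1+2^{3t+1}$. Given $D_0$, define

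$$D_\ell=2^{-t\ell}D_0,\qquad y_\ell=\beta D_\ell,$$

and let $h$ be the first index with $D_h\le\tau/n$.

**Lemma 3** *There are a power of two $D_0\in(\tau/n,2^tn]$ and successively finer partitions $\mathcal J_0=\{V\},\mathcal J_1,\dots,\mathcal J_h$ into intervals of $\pi^*$ such that:*

(a) *every interval is divided into at most $k$ intervals at the next level, and $\mathcal J_h$ consists of singletons;*

(b) *for every $J\in\mathcal J_\ell$ there is $W\in\mathcal W$ with $|J\triangle W|\le y_\ell$;*

(c) $\displaystyle\sum_{\ell=1}^h|\mathcal J_\ell|\,y_\ell^2\le\mathcal E$, *where* $\mathcal E=32\beta^2\,(2\,\mathrm{opt}(w)+\tau)/t$.

*Proof* Define $\mu_D(J)=D^{-3}\sum_{v\in J}\min\{r(v),D\}^2$. Summing two geometric series for each vertex gives

$$\sum_{j\in\mathbb Z}4^j\mu_{2^j}(V)=\sum_v\sum_{j\in\mathbb Z}\min\{r(v)^22^{-j},2^j\}\le4\sum_vr(v).$$

Choose a residue class of $j$ modulo $t$ that contributes at most a fraction $1/t$ of this sum. Let $D_0$ be the smallest $2^j$ in this class with $\mu_{D_0}(V)\le1$. We have $\mu_D(V)\le1$ for $D\ge n$, and $\mu_D(J)=|J|/D>1$ for nonempty $J$ and $D\le\tau/n$. Hence $D_0$ lies in the stated range.

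To obtain $\mathcal J_\ell$, scan each $I\in\mathcal J_{\ell-1}$ from left to right. Start a piece with one vertex and extend it as long as its $\mu_{D_\ell}$-value stays at most $1$. Any two consecutive pieces have total value above $1$, so $I$ has at most $1+2\mu_{D_\ell}(I)$ pieces. If $I$ is not a singleton, then $\mu_{D_\ell}(I)\le2^{3t}\mu_{D_{\ell-1}}(I)\le2^{3t}$. At level $h$ no piece can be extended. This proves (a).

A vertex with $r(v)>D$ contributes $1/D$ to $\mu_D$. So Lemma 2 applies to every interval that is not a singleton, and (b) follows.

By the minimality of $D_0$, we have $|\mathcal J_\ell|\ge2$ for $\ell\ge1$. Therefore $|\mathcal J_\ell|\le2(|\mathcal J_\ell|-1)\le4\sum_{i=1}^\ell\mu_{D_i}(V)$, and

$$\sum_{\ell=1}^h|\mathcal J_\ell|D_\ell^2\le8\sum_{i=1}^hD_i^2\mu_{D_i}(V)\le\frac{32}t\sum_vr(v).\qquad\square$$

Part (c) says that, for large $t$, we can afford an error of order $y_\ell^2$ at every interval of level $\ell\ge1$.

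### 3.3 A linear program

We now define a fractional version of the hierarchy.

**Definition 2** A *plan* of level $h$ is a vertex $v$, and its *marginal vector* is $e_v$. For $\ell<h$, a plan of level $\ell$ consists of a set $W\subseteq V$ and a finitely supported distribution over *splits*. A split is a sequence $\mathcal P_1,\dots,\mathcal P_m$ of $m\le k$ plans of level $\ell+1$ whose marginal vectors $x_1,\dots,x_m$ have a sum $s$ with

$$s\le1\qquad\text{and}\qquad\|s-1_W\|_1\le y_\ell.$$

The marginal vector of the plan is $x=\mathbb E\,s$. A plan is *complete* if it has level $0$ and $x=1_V$.

Taking $W=\{v\}$ at level $h$, convexity shows that every plan of level $\ell$ satisfies

$$\sum_vx(v)(1-x(v))\le\|x-1_W\|_1\le y_\ell.\tag{2}$$

The *value* and the *error* of a plan are zero at level $h$. At other levels they are

$$\mathrm{val}(\mathcal P)=\mathbb E\Bigl[\sum_{i<j}\langle x_i,x_j\rangle+\sum_j\mathrm{val}(\mathcal P_j)\Bigr],\qquad\mathrm{err}(\mathcal P)=\mathbb E\Bigl[m\,y_{\ell+1}^2+\sum_j\mathrm{err}(\mathcal P_j)\Bigr].$$

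**Proposition 2** *For fixed $t$ and $\lambda\ge0$, we can compute, within the time bound of Proposition 1, a number $D_0$ and a complete plan with*

$$\mathrm{val}(\mathcal P)+\lambda\,\mathrm{err}(\mathcal P)\le\mathrm{opt}(w)+(\lambda+2)\,\mathcal E.$$

*Proof* We linearize the value by sampling and then optimize over a tree of guesses.

*Sketches.* Put $N=\lceil2k^2\ln(4n)\rceil$. A *sketch* is a vector $(c/N)\sum_{i=1}^N\pm e_{v_i}$ with $c\in\{0,\dots,n\}$. There are $n^{O(\log n)}$ sketches. For every $d\in\{-1,0,1\}^V$ there is a sketch $\zeta$ with

$$|\langle d-\zeta,e_u\rangle|\le\|d\|_1/k\quad\text{for all }u.\tag{3}$$

For $d\ne0$, take $c=\|d\|_1$ and sample $N$ nonzero coordinates of $d$ uniformly, with their signs. By Hoeffding's inequality, (3) fails for a given $u$ with probability at most $2e^{-N/(2k^2)}\le1/(2n)$. A union bound gives the claim.

*Linearization.* A *guess* $\Gamma$ at level $\ell$ is a sequence $(W_j,\zeta_j)_{j=1}^m$, $m\le k$, of sets in $\mathcal W$ and sketches. If $\ell=h-1$, the sets must be singletons. Write $y=y_{\ell+1}$ and $d_j=x_j-1_{W_j}$, and define the affine function

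$$\Lambda_\Gamma(x_1,\dots,x_m)=\sum_{i<j}\bigl(\langle x_i,1_{W_j}\rangle+\langle1_{W_i}+\zeta_i,d_j\rangle\bigr).$$

If $\|d_j\|_1\le y$ and $|\langle d_j-\zeta_j,e_u\rangle|\le y/k$ for all $j$ and $u$, then

$$\Bigl|\sum_{i<j}\langle x_i,x_j\rangle-\Lambda_\Gamma\Bigr|=\Bigl|\sum_{i<j}\langle d_i-\zeta_i,d_j\rangle\Bigr|\le\binom m2\frac{y^2}k\le my^2.\tag{4}$$

*The program.* Fix $D_0$. Build a tree in which set nodes and guess nodes alternate. The root is a set node of level $0$ labeled $V$. A set node of level $\ell<h$ has one child for each guess. A guess has $m$ children, which are set nodes of level $\ell+1$ labeled $W_1,\dots,W_m$.

Each node $\nu$ has a scalar variable $\omega_\nu\ge0$ and a vector variable $X_\nu$ with $0\le X_\nu\le\omega_\nu1_V$. The constraints are as follows.

1. At the root, $\omega=1$ and $X=1_V$. At a leaf labeled $W$, $X=\omega1_W$.
2. At a set node that is not a leaf, $(\omega,X)$ is the sum of the corresponding variables of its children.
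3. Let $\Gamma$ be a guess with children $\nu_1,\dots,\nu_m$, whose parent has level $\ell$ and label $W$. Then $\omega_{\nu_j}=\omega_\Gamma$, $X_\Gamma=\sum_jX_{\nu_j}$, and for all $j$ and $u$,
$$\|X_\Gamma-\omega_\Gamma1_W\|_1\le\omega_\Gamma y_\ell,\qquad|\langle X_{\nu_j}-\omega_\Gamma(1_{W_j}+\zeta_j),e_u\rangle|\le\omega_\Gamma y_{\ell+1}/k.$$

The norm constraint is linear, because the sign of each coordinate is known. We minimize

$$\sum_\Gamma\omega_\Gamma\Bigl(\Lambda_\Gamma(X_{\nu_1}/\omega_\Gamma,\dots,X_{\nu_m}/\omega_\Gamma)+(\lambda+1)\,m\,y_{\ell+1}^2\Bigr),$$

where $m$ and $\ell$ depend on $\Gamma$. After multiplying out, this objective is linear.

A feasible solution defines a complete plan. A set node $\nu$ with $\omega_\nu>0$ selects its child $\Gamma$ with probability $\omega_\Gamma/\omega_\nu$ and has marginal vector $X_\nu/\omega_\nu$. By (2) and (4), $\mathrm{val}+\lambda\,\mathrm{err}$ is at most the objective.

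Conversely, let $D_0$ be as in Lemma 3. For each interval $J$ below the root, choose $W$ by Lemma 3(b), with $W=J$ at level $h$, and choose a sketch of $1_J-1_W$ by (3). Give the resulting nodes the values $\omega=1$ and $X=1_J$, and give all other nodes the value zero. This solution is feasible. Each pair of vertices is separated at exactly one split, so by (4) and Lemma 3(c) its objective is at most $\mathrm{opt}(w)+(\lambda+2)\mathcal E$.

We try all $O(\log(n/\tau))$ values of $D_0$ and keep the best solution. The tree has degree $n^{O(\log n)}$ and depth $O(\log(n/\tau))$, which gives the running time. □

### 3.4 Rounding

Independently rounded parts may contain a vertex several times or not at all. We repair this while preserving the probability of every vertex in every part.

Given a split, let

$$g_j(v)=\min\{\langle e_v,x_j\rangle_{\tilde w},\langle x_j,e_v\rangle_{\tilde w}\}$$

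be the fractional cost of putting $v$ at the cheaper end of part $j$. The first term corresponds to the front and the second to the back.

**Algorithm 1:** ROUND$(\mathcal P)$, returns an ordered subset of $V$

1. If $\mathcal P$ is a vertex, return it.
2. Draw a split, and compute $S_j=$ ROUND$(\mathcal P_j)$ independently for each $j$.
3. If $v$ occurs in several parts, keep only the copy with the largest $g_j(v)$, breaking ties by index.
4. If $v$ occurs in no part, insert it into at most one part, choosing part $j$ with probability $\eta_j(v)/\theta(v)$ and using its cheaper end. These choices are independent for different vertices.
5. Return the concatenation of the parts.

Here $\theta(v)=\prod_j(1-x_j(v))$ and $\eta_j(v)=x_j(v)\bigl(1-\prod_i(1-x_i(v))\bigr)$, where the last product runs over the parts that Step 3 prefers to $j$.

**Proposition 3** *Let $(w,\tilde w)$ be $(\gamma,\kappa)$-tame, and let $\mathcal P$ be a plan of level $\ell$ with marginal vector $x$. Let $\pi$ be the output of* ROUND$(\mathcal P)$, *and let $I_v$ indicate that $v$ occurs in it. Then for every $v$:*

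(a) $\mathbb E\,I_v=x(v)$;

(b) $\sum_{u\ne v}|\mathrm{Cov}(I_u,I_v)|\le4y_\ell\,x(v)(1-x(v))$.

*Moreover,*

(c) $\mathbb E\,c_{\tilde w}(\pi)\le(1+\gamma)\,\mathrm{val}(\mathcal P)+(8+\kappa)\,\mathrm{err}(\mathcal P)$.

*Proof* The claims are trivial at level $h$, and we use downward induction. Condition on the split and put $y=y_{\ell+1}$. Let $C_j(u,v)$ be the covariance of the events $u\in S_j$ and $v\in S_j$ before the repair.

*Marginals.* By induction, $\theta(v)$ is the probability that $v$ occurs nowhere, and $\eta_j(v)$ is the probability that Step 3 deletes $v$ from part $j$. Counting deleted copies gives

$$\sum_j\eta_j(v)=s(v)-(1-\theta(v))\le\theta(v).$$

So Step 4 is well defined, and it returns to each part exactly the probability that Step 3 removed. Hence $v$ ends in part $j$ with probability $x_j(v)$, and (a) follows.

*Covariances.* Let $\rho(v)=(1-s(v))/\theta(v)\le1$ be the probability that Step 4 leaves out a missing vertex $v$. If $\theta(v)=0$, then $s(v)=1$ and we put $\rho(v)=0$. For $u\ne v$, the conditional covariance of $I_u$ and $I_v$ is

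$$\rho(u)\rho(v)\Bigl(\prod_j\Pr[u,v\notin S_j]-\prod_j(1-x_j(u))(1-x_j(v))\Bigr).$$

The $j$th factors of the two products differ by $C_j(u,v)$, and both lie in $[0,1-x_j(v)]$. Telescoping and the induction hypothesis give

$$\sum_{u\ne v}|\mathrm{Cov}(I_u,I_v\mid\text{split})|\le\rho(v)\sum_j4y\,x_j(v)(1-x_j(v))\prod_{i\ne j}(1-x_i(v))=4y\,s(v)(1-s(v)).$$

By concavity, the mean of the right side over splits is at most $4y\,x(v)(1-x(v))$.

The choice of the split adds the covariance $\mathrm{Cov}(s(u),s(v))=\mathbb E[(s(u)-1_W(u))(s(v)-x(v))]$. Since $\|s-1_W\|_1\le y_\ell$,

$$\sum_u|\mathrm{Cov}(s(u),s(v))|\le y_\ell\,\mathbb E|s(v)-x(v)|\le2y_\ell\,x(v)(1-x(v)).$$

The last step uses $|s-x|\le s(1-x)+(1-s)x$ for $s,x\in[0,1]$. As $4y+2y_\ell\le4y_\ell$, we obtain (b).

*Cost.* Condition on the split again. If $v$ precedes $u$ in $\pi$, then either $v$ already preceded $u$ in some $S_j$, or one of the following holds:

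- $v$ ends in an earlier part than $u$;
- $v$ is inserted at the front of the part in which $u$ ends;
- $u$ is inserted at the back of the part in which $v$ ends.

Let $F_{uv}$ be the union of these three events. It depends only on the memberships of $u$ and $v$ in $S_1,\dots,S_m$ and on their choices in Step 4.

For each $j$, the joint law of the two memberships is at total variation distance $2|C_j(u,v)|$ from the product of its marginals. Different parts are independent. So treating $u$ and $v$ as independent changes $\Pr[F_{uv}]$ by at most $2\sum_j|C_j(u,v)|$. By the induction hypothesis and (2), these changes sum to at most $8my^2$ over all ordered pairs. Since $\tilde w\le w\le1$,

$$\sum_{u\ne v}\tilde w(u,v)\Pr[F_{uv}]\le\sum_{i<j}\langle x_i,x_j\rangle+\sum_v\sum_j\eta_j(v)g_j(v)+8my^2.\tag{5}$$

A copy of $v$ is deleted only if there is another copy in a part with at least as large a value of $g$. A union bound and (1) give

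$$\sum_v\sum_j\eta_j(v)g_j(v)\le\sum_{i<j}\sum_vx_i(v)x_j(v)\min\{g_i(v),g_j(v)\}\le\sum_{i<j}\bigl(\gamma\langle x_i,x_j\rangle+\kappa(x_i\cdot x_j)^2\bigr).$$

By (2) and $s\le1$, we have $\sum_{i\ne j}x_i\cdot x_j\le x_j\cdot(1_V-x_j)\le y$. Hence $\sum_{i<j}(x_i\cdot x_j)^2\le my^2$, and (5) is at most

$$(1+\gamma)\sum_{i<j}\langle x_i,x_j\rangle+(8+\kappa)\,my^2.$$

Adding the inductive bounds for the $S_j$ and averaging over the split proves (c). □

*Proof of Proposition 1* Apply Proposition 2 with $\lambda=8+\kappa$, and round the plan. By Proposition 3(a), the output contains every vertex. Its expected cost is at most $(1+\gamma)(\mathrm{opt}(w)+(\lambda+2)\mathcal E)$. It remains to choose $t$ so that $32\beta^2(1+\gamma)(\lambda+2)/t\le\min\{\varepsilon/2,1\}$. □

## 4 DAG aggregation

### 4.1 Reduction to orderings

Let $f(u,v)$ be the fraction of the inputs that contain the edge $(u,v)$. Let $z=1-f(u,v)-f(v,u)$ be the fraction that have no edge on this pair. Suppose that $v$ precedes $u$ in a topological ordering of the centroid. The centroid can then contain $(v,u)$ or omit the pair, and the better choice has average penalty

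$$w(u,v)=\min\{f(u,v)+pz,\ p(1-z)\}.\tag{6}$$

So Problem 1 is Problem 2 for this $w$, with costs multiplied by $M$.

We have $w\ge pf$. If the inputs have independence number at most $\alpha$, each has an edge among any $\alpha+1$ vertices. Hence $w$ is $(\alpha,\delta)$-dense with $\delta=p/(\alpha(\alpha+1))$.

As in Malmi et al. (2015), we separate the unavoidable cost from the regret. Put

$$w_0(u,v)=\min\{w(u,v),w(v,u)\},\qquad\tilde w=w-w_0,\qquad B=\sum_{\{u,v\}}w_0(u,v),\qquad\Phi=\mathrm{opt}(\tilde w).$$

Then $c_w(\pi)=B+c_{\tilde w}(\pi)$ for every ordering of $V$, and $\mathrm{opt}(w)=B+\Phi$.

The regret $\tilde w$ need not be dense, so we use $w_\varepsilon=\tilde w+\varepsilon w_0$, where $0<\varepsilon<1$. Since $w_\varepsilon\ge\varepsilon w$, it is $(\alpha,\varepsilon\delta)$-dense. Also, $\mathrm{opt}(w_\varepsilon)=\Phi+\varepsilon B$.

If all inputs coincide, we return that DAG. Otherwise $\mathrm{opt}(w)\ge p/M$, and we take $\tau=\varepsilon p/M$ in Proposition 1. This gives the running times in Theorems 2 and 3.

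### 4.2 Inputs of bounded independence number

**Lemma 4** *Let $\pi_i$ be any topological ordering of $G_i$. Then $c_w(\pi_i)\le2B$ for some $i$.*

*Proof* Choose $i$ uniformly, and consider a pair with $\tilde w(u,v)>0$. Then $w(v,u)<w(u,v)\le p(1-z)$, so

$$w_0(u,v)=w(v,u)=f(v,u)+pz.\tag{7}$$

The pair is backward with probability at most $f(v,u)+z$, and $\tilde w(u,v)\le p$. Its expected regret is therefore at most $w_0(u,v)$. Summing gives $\mathbb E\,c_{\tilde w}(\pi_i)\le B$. □

*Proof of Theorem 2(a)* Apply Proposition 1 and Lemma 1 to $w_\varepsilon$. Since $\tilde w\le w_\varepsilon$, the output satisfies

$$\mathbb E\,c_w(\pi)\le B+\tfrac54\Phi+O(\varepsilon)\,\mathrm{opt}(w).$$

Return the best of $\pi,\pi_1,\dots,\pi_M$. Up to the $O(\varepsilon)$ term, its expected cost is at most

$$\tfrac89\bigl(B+\tfrac54\Phi\bigr)+\tfrac19\cdot2B=\tfrac{10}9(B+\Phi).$$

Rescaling $\varepsilon$ finishes the proof. □

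### 4.3 Partial orders of bounded width

*Proof of Theorem 3* If $\tilde w(u,v)>0$, then (6), (7) and $p\le1/2$ give

$$\tilde w(u,v)\le pf(u,v)-(1-p)f(v,u)-pz\le p\,(2f(u,v)-1).$$

Suppose that $\tilde w(u,v)$ and $\tilde w(v,u')$ are both positive. Then $u\ne u'$, and transitivity gives $f(u,u')\ge f(u,v)+f(v,u')-1$. Therefore

$$w(u,u')\ge pf(u,u')\ge\tfrac12\bigl(\tilde w(u,v)+\tilde w(v,u')\bigr)\ge\tilde w(u,v)\,\tilde w(v,u').$$

The inequality between the two ends also holds when a factor is zero. Multiply it by $a(u')b(u)$, where $a,b\ge0$, and sum over $u$ and $u'$. For every $v$ we obtain

$$\langle e_v,b\rangle_{\tilde w}\,\langle a,e_v\rangle_{\tilde w}\le\langle a,b\rangle_w\le\langle a,b\rangle_{w_\varepsilon}/\varepsilon.$$

The left side of (1) is thus at most

$$(a\cdot b)\sqrt{\langle a,b\rangle_{w_\varepsilon}/\varepsilon}\ \le\ \varepsilon\langle a,b\rangle_{w_\varepsilon}+\frac{(a\cdot b)^2}{4\varepsilon^2}.$$

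So $(w_\varepsilon,\tilde w)$ is $(\varepsilon,1/(4\varepsilon^2))$-tame. Proposition 1 now gives

$$\mathbb E\,c_w(\pi)\le B+(1+2\varepsilon)(\Phi+\varepsilon B)+\tau\le(1+O(\varepsilon))\,\mathrm{opt}(w).\qquad\square$$

## 5 Hardness of approximation

An instance of LABEL COVER is a bipartite graph $(U,U',E)$ with a map $\varphi_e:\Sigma\to\Sigma$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)\in U\times U'$ if $\varphi_e(\sigma_u)=\sigma_v$. We use the following result (Arora et al. 1998; Raz 1998).

*For every $\varepsilon>0$ there is a finite $\Sigma$ for which it is **NP**-hard to distinguish instances where some labeling satisfies all edges (yes-instances) from instances where every labeling satisfies at most $\varepsilon|E|$ edges (no-instances).*

By taking disjoint copies, we may assume that every vertex meets at most $\varepsilon|E|$ edges. Write $\Sigma=\{0,\dots,R-1\}$ with $R\ge2$.

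### 5.1 A partial order that selects a label

Let $A=\{0,\dots,R^d-1\}^\Sigma$ for a constant $d$. The partial order $Q$ has elements $o(a)$ and $i(T,a)$, where $a\in A$ and $T\subseteq\Sigma$. Its only relations are

$$o(a)<i(T,b)\quad\text{whenever }a_\sigma<b_\sigma\text{ for all }\sigma\in T.$$

In a linear extension of $Q$, the *literal* $(T,a)$ is *true* if $i(T,a)$ precedes $o(a)$. A point $a$ is *regular* if some label $\sigma(a)$ belongs to every $T$ for which $(T,a)$ is true.

**Lemma 5**

(a) *For every $\sigma\in\Sigma$ there is a linear extension in which $(T,a)$ is true exactly when $\sigma\in T$.*

(b) *If $d$ is large enough in terms of $R$ and $\varepsilon$, then in every linear extension at most $\varepsilon|A|$ points are not regular.*

*Proof* For (a), give $o(a)$ the key $a_\sigma$. Give $i(T,a)$ the key $a_\sigma-1/2$ if $\sigma\in T$, and $+\infty$ otherwise. Sort by keys.

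For (b), fix a family $\mathcal F$ of subsets of $\Sigma$ such that no label lies in all its members. For each $j\in\Sigma$ choose $T_j\in\mathcal F$ with $j\notin T_j$. Let $A_{\mathcal F}$ be the set of points $a$ for which $\{T:(T,a)\text{ is true}\}=\mathcal F$.

Divide the cube $A$ recursively, $d$ times, into $R^R$ equal subcubes. We claim that every cube that is divided has a child disjoint from $A_{\mathcal F}$.

Suppose not. For each $j$, pick $a^j\in A_{\mathcal F}$ in the child whose position in each coordinate $\sigma$ is $(j-\sigma)\bmod R$. With indices taken modulo $R$, we have $a^{j-1}_\sigma<a^j_\sigma$ for all $\sigma\ne j$, and hence for all $\sigma\in T_j$. So $o(a^{j-1})$ precedes $i(T_j,a^j)$, which precedes $o(a^j)$. This holds for every $j$, which is impossible in a linear order.

The claim gives $|A_{\mathcal F}|\le(1-R^{-R})^d|A|$. There are at most $2^{2^R}$ families, and (b) follows. □

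### 5.2 The construction

Fix a constant $L\ge2$, and list the vertices of the LABEL COVER instance with $U$ before $U'$. We define a partial order $P$ with *layers* $0,\dots,L$.

- For each vertex $u$, layer $L$ contains a copy of $Q$, with elements $i_u(T,a)$ and $o^L_u(a)$.
- For each vertex $u$, every layer $l<L$ contains an antichain $\{o^l_u(a):a\in A\}$.
- Within a layer, all elements of $u$ are below all elements of $v$ whenever $u$ is listed before $v$.
- Elements of different layers are incomparable.

The width of $P$ is at most the constant $(L+1)|Q|$.

A *test* is a tuple $(e,a,a',T)$ with $e=(u,v)\in E$, $a,a'\in A$ and $T\subseteq\Sigma$. Its two literals are $(\varphi_e^{-1}(T),a)$ at $u$ and $(\Sigma\setminus T,a')$ at $v$. We abbreviate their $i$-elements by $i_u$ and $i_v$. For each test we create the following new vertices.

- Eight *clause vertices*, each with edges from $i_u$ and $i_v$ and edges to $o^0_u(a)$ and $o^0_v(a')$.
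- For each $l=1,\dots,L$, ten *$l$-links*. Five have an edge from $o^{l-1}_u(a)$ and an edge to $o^l_u(a)$. The other five have an edge from $o^{l-1}_v(a')$ and an edge to $o^l_v(a')$.

Let $m$ be the number of tests and $Z$ the set of new vertices. Let $\xi$ be the minimum number of backward edges over the orderings of $P\cup Z$ that respect $P$.

**Proposition 4** *In a yes-instance, $\xi\le8m$. In a no-instance, $\xi\ge10(1-4\varepsilon)m$.*

*Proof* Given a labeling that satisfies all edges, order $P$ vertex by vertex. At $u$, use the extension of Lemma 5(a) for $\sigma_u$, with $o(a)$ replaced by the run $o^0_u(a),\dots,o^L_u(a)$. Every link fits inside a run at no cost. Every test has a true literal, and we put its clause vertices immediately after the $i$-element of that literal. Each clause vertex then has exactly one backward edge. So $\xi\le8m$.

Now consider a no-instance and any ordering that respects $P$. Call $(u,a)$ *intact* if $o^0_u(a),\dots,o^L_u(a)$ appear in this order, and *broken* otherwise. A broken pair costs at least $5$ on the links of each test that uses it.

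Call a test *reversed* if $i_v$ precedes $o^0_u(a)$. In a test that is not reversed, each clause vertex has an out-neighbor before an in-neighbor, so the clause vertices cost at least $8$. We make two observations about reversed tests.

First, a test with $(u,a)$ intact is not reversed, because $o^0_u(a)$ precedes $o^L_u(a)$, which is below $i_v$.

Second, at most one vertex $v\in U'$ has a reversed test with $(v,a')$ intact. Indeed, let $v$ be the first such vertex, and take any test at a later vertex $\bar v$, with first pair $(\bar u,\bar a)$. The elements $o^0_{\bar u}(\bar a)$, $o^0_v(a')$, $o^L_v(a')$, $i_{\bar v}$ appear in this order, so that test is not reversed. Call $v$ *special*.

Apply Lemma 5(b) to each copy of $Q$ to obtain labels $\sigma_u(a)$, chosen arbitrarily at points that are not regular. Call a triple $(e,a,a')$ *good* if $v$ is not special, both points are regular, and $\varphi_e(\sigma_u(a))\ne\sigma_v(a')$. Choosing a random point at every vertex gives a labeling, so the last condition fails for at most a fraction $\varepsilon$ of the triples. Hence at least a fraction $1-4\varepsilon$ of the triples are good.

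Fix a good triple. We show that its tests cost at least $10$ on average over $T$.

*Case 1: both pairs are broken.* The links cost at least $10$.

*Case 2: exactly one pair is broken.* By the two observations, no test of the triple is reversed. Each costs at least $5+8$.

*Case 3: both pairs are intact.* No test of the triple is reversed, so each costs at least $8$. With probability $1/4$ we have $\varphi_e(\sigma_u(a))\notin T$ and $\sigma_v(a')\in T$. Both literals are then false, so $o^0_u(a)$ precedes $i_u$ and $o^0_v(a')$ precedes $i_v$. Each clause vertex then has at least two backward edges. The average cost is at least $8+8/4=10$. □

### 5.3 Feedback arc set

To enforce $P$, replace each of its elements by a *block*, which is a transitive tournament on $\Delta$ vertices. Whenever one element is below another, add all edges from the first block to the second. Replace each edge between $Z$ and an element by the $\Delta$ corresponding edges to or from its block. Call the resulting graph $G$, and let $\mathrm{fas}(G)$ be its optimum.

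**Lemma 6** $\ \Delta\xi-\xi^2\le\mathrm{fas}(G)\le\Delta\xi$.

*Proof* For the upper bound, expand an ordering that attains $\xi$. For the lower bound, take an optimal ordering of $G$, of cost $c\le\Delta\xi$, and choose an independent uniform representative of each block. The representatives violate $P$ with probability at most $c/\Delta^2\le\xi/\Delta$. The expected number of backward edges between them and $Z$ is at most $c/\Delta$. Thus $c/\Delta\ge(1-\xi/\Delta)\,\xi$. □

Take $\Delta=\lceil16|Z|^2/(\varepsilon p)\rceil$, with $p=1$ for Theorem 1. The graph has polynomial size. Since $\xi\le4|Z|$, both $\xi^2$ and $|Z|^2/p$ are at most $\varepsilon m\Delta$. Hence

$$\mathrm{fas}(G)\le8m\Delta\ \text{ in a yes-instance},\qquad\mathrm{fas}(G)\ge(10-41\varepsilon)m\Delta\ \text{ in a no-instance}.\tag{8}$$

*Proof of Theorem 1(b)* Add any tournament on $Z$. This increases the optimum by at most $|Z|^2\le\varepsilon m\Delta$. An independent set contains at most one vertex of $Z$ and at most one vertex of each block, and the blocks it meets form an antichain. So the independence number is at most $\alpha=(L+1)|Q|+1$. The gap $(10-41\varepsilon)/(8+\varepsilon)$ tends to $5/4$ as $\varepsilon\to0$. □

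### 5.4 DAG aggregation

The links give $G$ many disjoint feedback arc sets, each almost optimal in a no-instance. These become the inputs.

*Proof of Theorem 2(b)* Let $M=L$. For $l=1,\dots,L$, delete from $G$ the edges that enter $l$-links. The remaining graph is acyclic, because it has a topological ordering of the form

$$l\text{-links},\ \text{layer }l,\ \dots,\ L\text{-links},\ \text{layer }L,\ \text{clause vertices},\ \text{layer }0,\ \dots,\ \text{layer }l-1,$$

where the $j$-links immediately precede layer $j$. Add all edges within $Z$ that are forward in this ordering, and call the result $G_l$. It is a DAG with independence number at most $(L+1)|Q|+1$.

We compute the weights (6) for $G_1,\dots,G_L$.

- An edge of $G$ that enters a link lies in $L-1$ inputs. Its pair costs $p/L$ if the edge is forward and $p(1-1/L)$ if it is backward. There are $10mL\Delta$ such edges.
- Every other edge of $G$ lies in all inputs. Its pair costs $0$ if the edge is forward and $p$ if it is backward.
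- The pairs within $Z$ cost at most $|Z|^2$ in total, and all remaining pairs cost nothing.

Therefore

$$10m\Delta+(1-2/L)\,\mathrm{fas}(G)\ \le\ \mathrm{opt}(w)/p\ \le\ 10m\Delta+\mathrm{fas}(G)+\varepsilon m\Delta.$$

By (8), the gap between no-instances and yes-instances is at least

$$\frac{10+(1-2/L)(10-41\varepsilon)}{18+\varepsilon},$$

which tends to $10/9$ as $\varepsilon\to0$ and $L\to\infty$. □

## 6 Related work

The distance, the aggregation problem and its formulation through regrets are due to Malmi et al. (2015). They prove **NP**-hardness and give a constant ratio for choosing the best input. Lemma 4 is a variant of that rule.

General FAS can be approximated within $O(\log n\log\log n)$ (Seymour 1995; Even et al. 1998). Every constant ratio is hard under the Unique Games Conjecture (Guruswami et al. 2011). A recent preprint proves **NP**-hardness of every constant ratio for the equivalent vertex problem (OpenAI 2026). We use neither hardness result.

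Tournaments admit constant ratios (Ailon et al. 2008) and an approximation scheme (Kenyon-Mathieu and Schudy 2007). That scheme is the closest algorithmic predecessor of ours. It also divides an ordering recursively and charges quadratic error terms to the optimum.

Fradkin and Seymour (2015) proposed bounded independence number as an algorithmic generalization of tournaments. On this class, Misra et al. (2023) give subexponential parameterized algorithms for FAS, and Gupta et al. (2024) give a $2\alpha$-approximation for feedback *vertex* set.

Several of our tools adapt known ideas.

- The choice of a residue class of scales is the shifting technique of Baker (1994).
- Linearizing a quadratic objective by sampling follows Arora et al. (1999).
- Linear programs that are rounded independently along the branches of a decomposition appear, for example, in Gupta et al. (2013).
- Step 3 of Algorithm 1 is a form of contention resolution (Chekuri et al. 2014), and Proposition 3(b) resembles the influence bounds of Anari et al. (2020).
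- Testing a projection with a set and its complement goes back to Lund and Yannakakis (1994).
- The obstruction in Lemma 5 is an alternating cycle in the sense of dimension theory (Trotter 1992).

## 7 Conclusions

Bounded independence number makes both problems easier, but not as easy as they are for tournaments. As $\alpha$ ranges over all constants, the thresholds for randomized quasi-polynomial time are $5/4$ for FAS and $10/9$ for DAG aggregation with $q=0$, assuming that **NP** has no such algorithms. The first constant comes from a vertex with two locations that fail independently. The second is the point at which this loss balances the guarantee of the best input.

Two questions remain. Our algorithms are not polynomial, and their exponents grow quickly with $\alpha$ and $1/\varepsilon$; we do not know whether the same ratios can be reached in polynomial time. Our lower bounds need $\alpha$ to grow as $\varepsilon$ decreases, so they do not determine the best ratio for a particular small $\alpha\ge2$.
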